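# The Cost of Not Knowing the Kernel in Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density estimate is often compressed before its kernel or bandwidth has been chosen, and the algorithms of Zheng, Jestes, Phillips and Li (SIGMOD 2013) allow this. We determine what it costs, up to logarithmic factors, for three classes of radial kernels of height one, with additive error $\varepsilon$ in any fixed dimension $d\ge2$.

For positive definite kernels, about $1/\varepsilon$ points suffice if the kernel is known. We prove that the optimal size is $\varepsilon^{-2d/(2d-1)}$ if it is not. For $d\ge3$ the lower bound holds for one specially built monotone kernel whose bandwidth is known within a factor of two. For monotone planar kernels whose Fourier transform has bounded $L_1$ norm, the optimal exponent is $1$ for a known kernel. For an unknown one it is $8/7$ with randomization and $4/3$ without. For monotone Lipschitz kernels of bounded support, the exponent $2d/(d+2)$ of Zheng et al. is optimal, and it rises to $2d/(d+1)$ for deterministic methods that do not know the kernel.

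Our lower bounds count bits, so they apply to every data structure. Our upper bounds are unweighted subsets. We bound their size, not their construction time.

**Keywords:** kernel density estimate, coreset, bandwidth, lower bound

## 1. INTRODUCTION

A kernel density estimate turns a point set $P$ into a function by averaging a bump placed at each point. When $P$ is large, one keeps a small summary and evaluates that instead. The shape and width of the bump are modeling choices, and they are often made later. A city may publish a sample of its traffic accidents, for example, which one analyst then smooths at the scale of a street and another at the scale of a district.

Zheng, Jestes, Phillips and Li [17] give algorithms suited to this situation, since they look at neither the kernel nor the bandwidth. We call such methods *oblivious*. On the line, their deterministic method keeps $O(1/\varepsilon)$ points for all monotone kernels, so obliviousness is free. In $\mathbb R^d$, their randomized methods keep about $\varepsilon^{-2d/(d+2)}$ points for Lipschitz kernels. Their deterministic planar method has no stated guarantee.

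Later work reduced the size to nearly $1/\varepsilon$ in every fixed dimension for positive definite kernels [11, 15, 3], using constructions that depend on the kernel. Can one have that size and still be oblivious? Can the randomness be removed?

**Our contributions.** Both answers are no in general, and we find the exact exponents. Section 2 defines three classes of radial kernels: monotone Lipschitz kernels of bounded support ($\mathcal L$), monotone kernels with bounded Fourier $L_1$ norm ($\mathcal W$), and positive definite kernels ($\mathcal P$). In the plane, $\mathcal W$ includes the Gaussian, Triangle and Epanechnikov kernels.

| Class | Dimension | Kernel known | Oblivious, randomized | Oblivious, deterministic | Theorems |
|---|---|---|---|---|---|
| $\mathcal L$ | $d\ge2$ | $\frac{2d}{d+2}$ | $\frac{2d}{d+2}$ | $\frac{2d}{d+1}$ | 1, 2 |
| $\mathcal W$ | $d=2$ | $1$ | $\frac87$ | $\frac43$ | 2, 3, 4, 6 |
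| $\mathcal W$ | $d\ge3$ | $1$ | $\frac{2d}{2d-1}$ | $\frac{2d}{2d-1}$ | 5, 6 |
| $\mathcal P$ | $d\ge2$ | $1$ | $\frac{2d}{2d-1}$ | $\frac{2d}{2d-1}$ | 5, 6 |

*Table 1: An entry $a$ means that the optimal worst-case subset size is $\varepsilon^{-a}$, up to logarithmic factors. The entries equal to 1 and the upper bounds in the first row follow from earlier work.*

The first row shows that the exponent in [17] cannot be improved over $\mathcal L$, and that no deterministic oblivious method attains it. The other rows show a polynomial cost for obliviousness itself, even when only the bandwidth is unknown. For $d\ge4$ they also improve the exponent of [17] on $\mathcal W$ and $\mathcal P$, with one that tends to 1 instead of 2 as $d$ grows.

The lower bounds use kernels built for the purpose. They do not apply to the Gaussian alone.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 develops the tools on a known kernel. Section 5 treats the plane, Section 6 treats general dimension, and Section 7 concludes. Routine proofs are in the Appendix.

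## 2. PROBLEM FORMULATION

Fix $d\ge2$. A *kernel* is a continuous function $K(x)=\kappa(\|x\|)$ on $\mathbb R^d$ with $K(0)=1$. As in [9, 11], error is thus measured relative to the height of the kernel. At bandwidth $\sigma$ the kernel is $K_\sigma(x)=K(x/\sigma)$. For a finite set $P$, let
$$\mathrm{KDE}_{P,K}(x)=\frac1{|P|}\sum_{p\in P}K(x-p).$$
We call $K$ *monotone* if it is nonnegative and integrable and $\kappa$ is nonincreasing. Up to normalization these are conditions (K1)–(K3) of [17], with flat parts allowed as in that paper's examples.

Write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$ and fix a constant $A$. Each of the following classes is closed under change of bandwidth.

- $\mathcal L$: monotone kernels that, at some bandwidth, vanish outside the unit ball and are $A$-Lipschitz.
- $\mathcal W$: monotone kernels with $\int|\hat K|\le A$.
- $\mathcal P$: kernels that are positive definite on $\mathbb R^d$, monotone or not.

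**Definition 1 (Summary).** A *randomized $\varepsilon$-summary* for a family $\mathcal F$ of kernels maps $P$ and a random seed to a string of $B$ bits. A decoder receives the string, the seed, a kernel $K\in\mathcal F$ and a query $x$. For every $P$ and $K\in\mathcal F$, with probability at least $2/3$, its answer must be within $\varepsilon$ of $\mathrm{KDE}_{P,K}(x)$ for all $x$. A *deterministic* summary has no seed and never fails. A *subset summary* outputs a set $Q\subset P$ of bounded size and answers $\mathrm{KDE}_{Q,K}(x)$. □

The kernel is *known* when $\mathcal F$ has one member. We say that a summary *needs size* $\Omega(s)$ if every summary has $\Omega(s)$ bits and every subset summary has $\Omega(s)$ points.

Upper bounds hold for every $A$. Lower bounds hold once $A$ exceeds a constant depending on $d$. The constants $c,C>0$, and those in asymptotic notation, depend only on $d$ and $A$. Throughout, $\varepsilon$ is sufficiently small.

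**Spherical waves.** Let $V_d(t)$ be the average of $e^{2\pi it\omega_1}$ over unit vectors $\omega\in\mathbb R^d$, and write $V=V_d$. Standard Bessel estimates [14] give
$$|V(t)|+|V'(t)|\le C(1+t)^{-(d-1)/2}\qquad(t\ge0),\tag{1}$$
$$V(t)=c_d\,t^{-(d-1)/2}\cos(2\pi t-\vartheta)+O(t^{-(d+1)/2})\qquad(t\ge1),\tag{2}$$
where $c_d>0$ and $\vartheta=(d-1)\pi/4$.

We say that $K$ has *spectral mass* at most $A$ if
$$\kappa(r)=\int_{[0,\infty)}V(\lambda r)\,d\nu(\lambda)\tag{3}$$
for a signed measure $\nu$ of total variation at most $A$. Kernels in $\mathcal W$ have this form by Fourier inversion. By Schoenberg's theorem [13], $\mathcal P$ consists exactly of the kernels (3) with $\nu$ a probability measure.

## 3. BACKGROUND AND RELATED WORK

**Oblivious constructions.** Joshi et al. [6] showed that an $\varepsilon$-approximation for balls serves every monotone kernel. With the discrepancy bound of Matoušek, Welzl and Wernisch [7], this gives a deterministic subset summary of size $O((\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})^{2d/(d+1)})$.

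Phillips [9] repeatedly keeps a random endpoint of each edge of a min-cost matching. This gives a randomized subset summary for $\mathcal L$ of size $O((\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})^{2d/(d+2)})$. Zheng et al. [17] made the approach practical with a grid matching, which we also use. For the Gaussian, a reduction to axis-parallel boxes gives near-linear size independently of the bandwidth [10].

**Known kernels.** Phillips and Tai [11] obtained size $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ for Lipschitz, decaying, positive definite kernels. Tai [15] removed the logarithm for the Gaussian, and Bozzai and Rothvoss [3] reduced it for the Laplacian.

**Lower bounds.** For continuous kernels in fixed dimension, the best earlier bound we know is $\Omega(1/\varepsilon)$ points [9, 11]. The discontinuous Ball kernel needs more [9].

Our Fourier arguments descend from those of Beck [2] and Montgomery [8] in discrepancy theory, where averaging over dilations fills the gaps in a Fourier transform. We design kernels whose transforms consist almost entirely of gaps, so that each dilation reveals new information. Wei and Yi [16] earlier turned discrepancy bounds into space bounds, for orthogonal range counting.

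**Tools.** We use three published results.

- **(F1)** *Gram–Schmidt walk* [1]. For finitely many vectors $v_e$ of norm at most 1 in a real Hilbert space, there are random signs $s_e$ with $\mathbb E\exp\langle\theta,\sum_e s_ev_e\rangle\le\exp(20\|\theta\|^2)$ for every $\theta$.
- **(F2)** *Small balls* [12, Corollary 2.4]. Let $H\neq0$ be a positive semidefinite matrix and $z$ a uniform sign vector. For every $y$,
$$\Pr\big[(z-y)^TH(z-y)<\tfrac14\operatorname{tr}H\big]\le2\exp(-c\operatorname{tr}H/\|H\|).$$
- **(F3)** *Spanning paths* [4]. Any $n$ points in the plane can be ordered so that every disk separates $O(\sqrt n)$ consecutive pairs.

When applying (F1) we append a private unit coordinate to each vector, an idea from Harshaw et al. [5].

## 4. WARM-UP: A KNOWN KERNEL

### 4.1 Halving

For an edge $e=(p,p')$, write $\Delta_ef=f(p)-f(p')$. The next lemma packages the usual halving argument and is proved in the Appendix.

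**Lemma 1** *Let $K$ have spectral mass at most $A$, let $\Sigma\subset(0,\infty)$, and fix $0\le\gamma<1$ and $\mu\ge0$. Suppose a rule assigns to each point set of even size $n$ a perfect matching, and a vector $v_e$ of norm $O(1)$ to each edge. Suppose that for each $f=K_\sigma(x-\cdot)$ with $\sigma\in\Sigma$ there is a vector $\theta$ such that*
$$\langle\theta,v_e\rangle=\Delta_ef\ \text{ for all }e,\qquad\|\theta\|=O(n^\gamma\log^\mu n).$$
*Then a randomized procedure that uses only the rule finds $Q\subset P$ of size*
$$O\big((\varepsilon^{-1}\log^{\mu+1/2}(1/\varepsilon))^{1/(1-\gamma)}\big).$$
*With probability at least $2/3$, its error is at most $\varepsilon$ for all $x$ and all $\sigma\in\Sigma$ at once.*

As an example we recover the argument of [11]. By (3), $K$ is a mixture of plane waves under a signed measure $\tilde\nu$ on $\mathbb R^d$ of total variation at most $A$. Match the points arbitrarily, and put $v_e=e^{2\pi i\xi\cdot p}-e^{2\pi i\xi\cdot p'}$ in $L_2(|\tilde\nu|)$. For $\theta$ take $e^{2\pi i\xi\cdot x}$ times the sign of $\tilde\nu$. Here and below, we use the real part of complex inner products.

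Lemma 1 applies with $\gamma=\mu=0$. So each *known* kernel in $\mathcal W\cup\mathcal P$ has a subset summary of size $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$.

### 4.2 Counting Frequencies

All our lower bounds use the same inputs. For a large integer $M$, let $G=\{0,\frac1M,\dots,\frac{M-1}M\}^d$ and $N=M^d$. For $z\in\{\pm1\}^G$, form $P_z$ from $G$ by translating each point with $z_p=-1$ by $(10,0,\dots,0)$.

All the sets $P_z$ lie in one set of $2N$ points. Hence a subset of at most $k\le N$ points takes at most $k\log_2(2eN/k)+1$ bits, and a lower bound of $\Omega(N)$ bits implies one of $\Omega(N)$ points.

For $v\in\mathbb R^G$, write $(K*v)(x)=\sum_pv_pK(x-p)$ and $\hat v(\xi)=\sum_pv_pe^{-2\pi i\xi\cdot p}$. Suppose $K$ vanishes outside the unit ball. Then $K*v$ vanishes outside $X=[-1,2]^d$. On $X$, the estimates of $P_z$ and $P_y$ differ by $K*(z-y)/(2N)$. So if one string and seed give correct answers for $K$ on both inputs, then
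$$\|K*(z-y)\|_\infty\le4N\varepsilon.\tag{4}$$

Let $\Xi=[-M/2,M/2]^d$, and let $|S|$ denote the volume of a measurable set $S\subset\Xi$.

**Lemma 2** *For every such $S$ and every $y$, at most a $2e^{-c|S|}$ fraction of the vectors $z$ satisfy $\int_S|\hat z-\hat y|^2<N|S|/4$.*

PROOF. The quadratic form $v\mapsto\int_S|\hat v|^2$ has trace $N|S|$. Its norm is at most $N$, because $\int_\Xi|\hat v|^2=N\|v\|^2$. Apply (F2). □

**Lemma 3** *Fix $\alpha>0$ and let $M$ be large. Let $K_1,\dots,K_m$, with $m\le M$, be kernels that vanish outside the unit ball. Let $S_1,\dots,S_m\subset\Xi$ be disjoint, with $|S_j|\ge\alpha N/m$ and $|\hat K_j|\ge\tau$ on $S_j$. If $\varepsilon\le c\tau/\sqrt m$, then a randomized $\varepsilon$-summary for these kernels needs size $\Omega(N)$. The constants may depend on $\alpha$.*

PROOF. Let $J(z)$ be the set of indices $j$ for which the answers for $K_j$ on $P_z$ are all correct. Fix a seed for which the average of $|J(z)|$ is at least $2m/3$. Then $|J(z)|\ge m/2$ for at least a third of all $z$. So there is a set $Z$ of density at least $2^{-B-m}/3$ whose members share one string and one set $J$ with $|J|\ge m/2$.

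For $y,z\in Z$ and $j\in J$, Plancherel's theorem and (4) give
$$\tau^2\int_{S_j}|\hat z-\hat y|^2\le\|K_j*(z-y)\|_2^2\le3^d\cdot16N^2\varepsilon^2.$$
Let $S=\bigcup_{j\in J}S_j$, so that $|S|\ge\alpha N/2$. Summing over $J$, with $c$ small enough, gives
$$\int_S|\hat z-\hat y|^2<\alpha N^2/8\le N|S|/4.$$
Fix $y\in Z$. Lemma 2 now gives $2^{-B-m}/3\le2e^{-\Omega(N)}$. Since $m\le M=o(N)$, we get $B=\Omega(N)$. □

### 4.3 The Lipschitz Exponent Is Optimal

**A base kernel.** Fix a smooth, monotone, positive definite kernel $\phi$ that vanishes outside the unit ball and has radial derivative at most $-c$ on $[\frac14,\frac34]$. The Appendix gives one. Its transform is nonnegative and decays faster than any power. Also $\hat\phi(\xi)\ge\frac12\int\phi$ for $\|\xi\|\le\frac16$.

**Ripples.** Fix a smooth, even, nonzero function $\psi\ge0$ supported in $(-\frac12,\frac12)$. For integers $j\in[M/3,2M/3]$ and signs $s_j$, define
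$$g_j(x)=\|x\|^{-(d-1)/2}\psi(M\|x\|-j),\qquad R_s=\phi+\frac aM\sum_js_jg_j,$$
where $a>0$ is a small constant. Let $S_0=\{\xi:M/8\le\|\xi\|\le M/4\}$, so that $|S_0|=\Theta(N)$. The Appendix verifies the following.

**Lemma 4** *For large $M$, every $R_s$ is in $\mathcal L$, and it is also in $\mathcal W$ if $d=2$. Moreover $\sum_j\hat g_j(\xi)^2\ge c/N$ on $S_0$.*

**Theorem 1** *For each $\varepsilon$ there is a kernel in $\mathcal L$ for which a randomized $\varepsilon$-summary needs size $\Omega(\varepsilon^{-2d/(d+2)})$, even though the kernel is known.*

PROOF. Choose the signs at random. By the Paley–Zygmund inequality, each $\xi\in S_0$ satisfies $(\sum_js_j\hat g_j(\xi))^2\ge\frac12\sum_j\hat g_j(\xi)^2$ with probability at least $1/12$. So some $s$ satisfies this on a twelfth of $S_0$. On that set $|\hat R_s|\ge cM^{-1-d/2}$, since $\hat\phi$ is negligible there. Apply Lemma 3 with $m=1$ and $M=\lfloor c\varepsilon^{-2/(d+2)}\rfloor$. □

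## 5. TWO DIMENSIONS

### 5.1 Deterministic Summaries

Against a deterministic summary, we can choose the signs of the ripples after finding two inputs that it confuses. This gains a factor of $\sqrt M$. The argument works in every dimension.

**Theorem 2** *A deterministic $\varepsilon$-summary for $\mathcal L$ needs size $\Omega(\varepsilon^{-2d/(d+1)})$. In the plane, one for $\mathcal L\cap\mathcal W$ needs size $\Omega(\varepsilon^{-4/3})$.*

PROOF. Put $u_z(j,x)=(g_j*z)(x)$. Take norms with counting measure in $j$ and Lebesgue measure in $x\in X$.

A spherical shell of width $1/M$ and radius at most 1 contains $O(M^{d-1})$ grid points. So $\sum_pg_j(x-p)^2=O(M^{d-1})$, and therefore $\mathbb E_z\|u_z\|_4^4=O(M^{2d-1})$. At least half of all $z$ have $\|u_z\|_4^4\le CM^{2d-1}$. Among these, a set of density at least $2^{-B-1}$ shares one string.

Suppose $B\le cN$ for a small $c$. By Lemma 2, this set contains $y,z$ with $\int_{S_0}|\hat z-\hat y|^2\ge cN^2$. Let $u=u_z-u_y$. Plancherel's theorem and Lemma 4 give $\|u\|_2^2\ge cM^d$. By Hölder's inequality,
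$$\|u\|_1\ge\|u\|_2^3/\|u\|_4^2\ge cM^{(d+1)/2}.$$
Hence some $x\in X$ has $\sum_j|u(j,x)|\ge cM^{(d+1)/2}$.

Let $s_j$ be the sign of $u(j,x)$. Apply (4) to $R_s$ and to $R_{-s}$, and subtract:
$$\frac{2a}M\sum_j|u(j,x)|\le8N\varepsilon.$$
Thus $\varepsilon\ge cM^{-(d+1)/2}$. This is false for $M=\lfloor c'\varepsilon^{-2/(d+1)}\rfloor$ with $c'$ small, so for that $M$ we have $B>cN$. □

In particular, neither the deterministic Z-order selection of [17] nor any other deterministic oblivious method has near-linear size over all of $\mathcal L$.

### 5.2 A Randomized Lower Bound

We now use a staircase kernel. Its transform is concentrated on thin, widely spaced rings, and a slight change of bandwidth moves them to new frequencies.

**Theorem 3** *Let $d=2$. For each $\varepsilon$ there is $K\in\mathcal W$ such that a randomized $\varepsilon$-summary for $\{K_\sigma:\frac12\le\sigma\le1\}$ needs size $\Omega(\varepsilon^{-8/7})$.*

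PROOF. Let $q$ be a large integer, and let $F(t)=\sum_{|j|<q}(1-|j|/q)e^{2\pi ijt}\ge0$ be the Fejér kernel. Fix a smooth nonzero function $b\ge0$ supported in $[\frac12,1]$. Define
$$\kappa(r)=\frac1Y\int_r^\infty t^{-1/2}b(t)F(qt)\,dt,$$
where $Y$ makes $\kappa(0)=1$. Expanding $F$ shows that $Y=\int t^{-1/2}b(t)\,dt+O(q^{-2})=\Theta(1)$. The kernel $K$ is monotone and vanishes outside the unit disk.

*The transform.* Let $\rho=\|\xi\|\ge1$. The indicator of a disk of radius $t\in[\frac12,1]$ has transform
$$tJ_1(2\pi\rho t)/\rho=\pi^{-1}t^{1/2}\rho^{-3/2}\cos(2\pi\rho t-\tfrac{3\pi}4)+O(\rho^{-5/2}),$$
where $J_1$ is the Bessel function. Since $K$ is an average of such indicators,
$$\hat K(\xi)=\frac{\rho^{-3/2}}{\pi Y}\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\beta(\rho-jq)+O(\rho^{-5/2}),\tag{5}$$
where $\beta(u)=\int b(t)\cos(2\pi ut-\frac{3\pi}4)\,dt$. We have $|\beta(u)|\le C(1+|u|)^{-2}$ for all $u$, and $\beta(u)\le-c$ for $|u|\le\frac1{16}$.

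*Membership in $\mathcal W$.* Integrate (5) in polar coordinates, and use $|\hat K|\le\pi$ for $\rho\le1$. This gives
$$\int|\hat K|\le C+C\sum_{|j|<q}\int_1^\infty\frac{\rho^{-1/2}\,d\rho}{(1+|\rho-jq|)^2}\le C+C\sum_{|j|<q}(1+|j|q)^{-1/2}=O(1).$$

*Disjoint frequencies.* Let $j\in[q/4,q/2]$ be an integer and let $|\rho-jq|\le\frac1{16}$. The other terms of the sum in (5) total $O(q^{-2})$, so $|\hat K(\xi)|\ge cq^{-3}$.

For $0\le i<q$, let $t_i=1+i/q^2$. The kernel $K(t_ix)$ has transform $t_i^{-2}\hat K(\xi/t_i)$. This is at least $cq^{-3}$ in absolute value on
$$U_i=\bigcup_{q/4\le j\le q/2}\Big\{\xi:\big|\|\xi\|-(jq+ij/q)\big|\le\tfrac1{16}\Big\}.$$
The central radii differ by at least $\frac14$ for equal $j$ and different $i$, and by at least $q/2$ for different $j$. So the sets $U_i$ are disjoint. Each has area $\Omega(q^3)$ and lies within radius $q^2$.

Lemma 3 applies with $M=2q^2$, $m=q$ and $\tau=cq^{-3}$. It gives size $\Omega(q^4)$ whenever $\varepsilon\le cq^{-7/2}$. Take the largest such $q$. □

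### 5.3 A Matching Upper Bound

**The grid matching.** We use the following form of the matching in [17]. Translate a set of even size $n$ into the positive orthant. Process the dyadic grids from fine to coarse, starting where no cell has two points. In each cell, pair up the unmatched points, leaving at most one. Let $\ell(e)$ be the side of the cell in which edge $e$ is formed. In any dimension:

- **(G1)** Edge $e$ has length at most $\sqrt d\,\ell(e)$.
- **(G2)** A cell of side $\ell$ contains at most one endpoint of the edges with $\ell(e)>\ell$, and at most $2^{d-1}$ edges with $\ell(e)=\ell$.

We split each kernel into a part with moderate slope, which the grid handles, and a part with small height, which a spanning path handles. The split occurs only in the analysis.

**Theorem 4** *In the plane, $\mathcal W$ has a randomized subset $\varepsilon$-summary of size $O(\varepsilon^{-8/7}\log^{12/7}(1/\varepsilon))$.*

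PROOF. *The rule.* Take the grid matching. Order the points as in (F3), and build a balanced binary tree whose nodes $I$ are intervals of that order. Let $\Psi(p)=(\log n)^{-1/2}(\mathbf 1[p\in I])_I$, indexed by the non-root nodes. For $e=(p,p')$ set
$$v_e=\big(\mathbf 1_e,\ \Psi(p)-\Psi(p')\big),$$
where the vectors $\mathbf 1_e$ are orthonormal. Then $\|v_e\|=O(1)$, and the rule does not involve the kernel.

*The split.* Fix $K\in\mathcal W$ and a query $x$. For $0<u\le1$, (1) gives $|V(te^u)-V(t)|\le C\sqrt u$: use the bound on $V$ if $t\ge1/u$, and the bound on $V'$ otherwise. By (3), also $|\kappa(re^u)-\kappa(r)|\le C\sqrt u$.

Let $T=\sqrt n$, and put
$$\kappa_1(r)=T\int_0^{1/T}\kappa(re^u)\,du,\qquad\kappa_2=\kappa-\kappa_1.$$
Both $\kappa$ and $\kappa_1$ decrease from 1 to 0. Since $r\kappa_1'(r)=T(\kappa(re^{1/T})-\kappa(r))$, we have
$$r|\kappa_1'(r)|\le C\sqrt T,\qquad|\kappa_2|\le C/\sqrt T.$$
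Let $f_i(p)=\kappa_i(\|p-x\|)$.

*The first part.* Say that $r$ *cuts* $e$ if the disk of radius $r$ about $x$ contains exactly one endpoint of $e$. By monotonicity,
$$\sum_e(\Delta_ef_1)^2=\int_0^\infty\Big(\sum_{e\text{ cut by }r}|\Delta_ef_1|\Big)|\kappa_1'(r)|\,dr.$$
Fix $r$. By (G2), only $O(1)$ cut edges have $\ell(e)>r/4$, and each contributes at most 1.

A cut edge with $\ell(e)=\ell\le r/4$ stays at distance at least $r/2$ from $x$, so it contributes $O(\sqrt T\ell/r)$. Its cell meets the circle, so there are $O(r/\ell)$ such edges. Thus each of the $O(\log n)$ levels with $r/n\le\ell\le r/4$ contributes $O(\sqrt T)$. The finer levels hold at most $n$ edges and contribute $O(\sqrt T)$ together. Hence $\sum_e(\Delta_ef_1)^2=O(\sqrt T\log n)$.

*The second part.* Let $c_I$ be the value of $f_2$ at the first point of $I$, minus its value at the first point of the parent of $I$. Then $f_2(p)$ equals $\sum_{I\ni p}c_I$ plus a constant.

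Integrating (F3) over radii, against $-d\kappa$ and against $-d\kappa_1$, shows that $f_2$ has variation $O(\sqrt n)$ along the path. Left children have $c_I=0$, and the parents at any one depth are disjoint. So $\sum|c_I|=O(\sqrt n)$ at each depth. Since $|c_I|=O(1/\sqrt T)$, we get $\sum_Ic_I^2=O(\sqrt T\log n)$.

Now $\theta=\big((\Delta_ef_1)_e,\ \sqrt{\log n}\,(c_I)_I\big)$ satisfies $\langle\theta,v_e\rangle=\Delta_e(f_1+f_2)$ and $\|\theta\|=O(n^{1/8}\log n)$. Apply Lemma 1 with $\Sigma=\{1\}$, $\gamma=1/8$ and $\mu=1$. □

## 6. HIGHER DIMENSIONS

### 6.1 An Unknown Bandwidth Is Enough

The transform of the wave $V(\lambda\|x\|)$ lives on a single sphere. After we cut the wave off to the unit ball, it detects about $\lambda^{d-1}$ features of the input. Changing the bandwidth by a factor of two sweeps through $\lambda$ disjoint groups of features. For $d\ge3$, the wave decays fast enough to be hidden inside a monotone kernel.

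**Theorem 5** *Consider randomized $\varepsilon$-summaries for $\{K_\sigma:\frac12\le\sigma\le1\}$.*

*(a) For $d\ge2$ and each $\varepsilon$, some $K\in\mathcal P$ needs size $\Omega(\varepsilon^{-2d/(2d-1)})$. For $d\ge4$, this $K$ can be taken monotone.*

*(b) For $d\ge3$, one monotone $K\in\mathcal P$, independent of $\varepsilon$, needs size $\Omega\big((\varepsilon\log^3(1/\varepsilon))^{-2d/(2d-1)}\big)$.*

Monotone members of $\mathcal P$ have $\int|\hat K|=K(0)=1$, so they also lie in $\mathcal W$.

PROOF. Let $\lambda\ge2$ be an integer and put $W_\lambda(x)=\phi(x)V(\lambda\|x\|)$. Then $\hat W_\lambda$ is the convolution of $\hat\phi\ge0$ with the uniform probability measure on the sphere of radius $\lambda$. If $|\|\xi\|-\lambda|\le\frac1{12}$, the ball of radius $\frac16$ about $\xi$ contains a fraction at least $c\lambda^{1-d}$ of that sphere. So $\hat W_\lambda(\xi)\ge c\lambda^{1-d}$ there.

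Suppose that $K$ vanishes outside the unit ball and $\hat K\ge\delta\hat W_\lambda$. For $0\le i<\lambda$, the transform of $K((1+i/\lambda)x)$ is at least $c\delta\lambda^{1-d}$ on the shell $|\|\xi\|-(\lambda+i)|\le\frac1{12}$. These shells are disjoint, and each has volume $\Omega(\lambda^{d-1})$. For large $\lambda$, Lemma 3 with $M=4\lambda$ and $m=\lambda$ shows that
$$\varepsilon\le c\delta\lambda^{-(d-1/2)}\quad\text{forces size}\quad\Omega(\lambda^d).\tag{6}$$
Taking $K=W_\lambda$ proves the first claim of (a).

*Making the kernel monotone.* Let $\eta=\frac12$ if $d\ge4$, and $\eta=1/\ln(1+\lambda)$ if $d=3$. By (1), there is a constant $C_1$ with
$$|V'(\lambda r)|\le C_1(1+\lambda r)^{-1-\eta}\qquad(0\le r\le1).$$
For $d=3$ this uses $(1+\lambda r)^\eta\le e$. Therefore
$$H_\lambda(r)=\frac{\eta\,(1+V(\lambda r))+C_1(1+\lambda r)^{-\eta}}{2\eta+C_1}$$
is nonnegative and nonincreasing on $[0,1]$, and $H_\lambda(0)=1$.

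Each term of $H_\lambda(\|x\|)$ is positive definite. For the last term, the identity
$$(1+t)^{-\eta}=\Gamma(\eta)^{-1}\int_0^\infty s^{\eta-1}e^{-s}e^{-st}\,ds$$
writes it as a mixture of Laplacian kernels.

Products of positive definite functions are positive definite. So $K^\lambda(x)=\phi(x)H_\lambda(\|x\|)$ is a monotone member of $\mathcal P$ with $\hat K^\lambda\ge c\eta\hat W_\lambda$. With (6), this completes (a).

*One kernel for all $\varepsilon$.* Let $K=\sum_{k\ge1}K^{2^k}/(k(k+1))$. The series converges uniformly, so $K$ is a monotone member of $\mathcal P$. All the transforms are nonnegative, so $\hat K\ge ck^{-3}\hat W_{2^k}$ for every $k$. Apply (6) with the largest admissible $\lambda=2^k$ to obtain (b). □

### 6.2 One Subset for All Kernels

By (3), it suffices to handle spherical waves at every center and frequency. We split each wave at a distance of $T$ wavelengths from its center. The inner part has squared cost $T$, and the outer part has squared cost $nT^{1-d}$. These balance at $T=n^{1/d}$. The grid matching lets us treat all frequencies together, however widely the points are spread.

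**Theorem 6** *Let $d\ge2$ and let $P\subset\mathbb R^d$ be finite.*

*(a) Some $Q\subset P$ of size $O\big((\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})^{2d/(2d-1)}\big)$ satisfies $\|\mathrm{KDE}_{P,K}-\mathrm{KDE}_{Q,K}\|_\infty\le\varepsilon$ for all $K\in\mathcal W\cup\mathcal P$ at once.*

*(b) Size $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices for all kernels whose profile $\kappa$ is positive definite on $\mathbb R^{d+1}$.*

Choosing the first such $Q$ in a fixed enumeration gives a deterministic summary.

PROOF. *The rule.* Take the grid matching. For each power of two $\ell$, let $\mathcal H_\ell$ be $L_2$ of the ball $\|\xi\|\le2/\ell$, and put $\Phi_\ell(p)=\ell^{d/2}e^{-2\pi i\xi\cdot p}\in\mathcal H_\ell$. Then
$$\|\Phi_\ell(p)-\Phi_\ell(p')\|\le C\|p-p'\|/\ell.$$
For $e=(p,p')$, let $v_e$ consist of the unit coordinate $\mathbf 1_e$ and one block in each $\mathcal H_\ell$. That block is $\Phi_\ell(p)-\Phi_\ell(p')$ if $\ell\ge\ell(e)$, and zero otherwise. By (G1),
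$$\|v_e\|^2\le1+C\sum_{\ell\ge\ell(e)}(\ell(e)/\ell)^2=O(1).$$

*A window.* Fix a real Schwartz function $w_0$ with $w_0(0)=1$ whose transform is supported in the ball of radius $1/d$. Put $w=1-(1-w_0)^d$. Then $w$ is a Schwartz function, $\hat w$ is supported in the unit ball, and $|1-w(y)|\le C\min(1,\|y\|^d)$.

*The split.* Let $D=d$ for (a) and $D=d+1$ for (b). Fix $x$ and $\lambda>0$, let $T=n^{1/d}$, and define
$$f(y)=V_D(\lambda\|y-x\|),\qquad f_1(y)=f(y)\,w\big(\lambda(y-x)/T\big),\qquad f_2=f-f_1.$$
With $t=\lambda\|y-x\|$, estimate (1) in dimension $D$ gives
$$|f_1(y)|\le h(t):=C(1+t)^{-(D-1)/2}(1+t/T)^{-1},\qquad|f_2(y)|\le CT^{-(D-1)/2}.$$
Put $E=T$ in case (a) and $E=\log n$ in case (b). In both cases
$$\int_0^\infty h(t)^2t^{d-1}dt=O(E),\qquad\sum_pf_2(p)^2=O(nT^{1-D})=O(E).\tag{7}$$

Choose the power of two $\ell$ with $\frac12<\lambda\ell\le1$. The envelope $h$ changes by a bounded factor across any cell of side $\ell$. So (7) gives
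$$\ell^{-d}\|f_1\|_2^2\le\sum_{\text{cells of side }\ell}\ \sup_{\text{cell}}f_1^2=O(E).\tag{8}$$

The function $f$ is an average of plane waves of frequency at most $\lambda$. Hence $\hat f_1$ is supported within radius $\lambda+\lambda/T\le2/\ell$. By Fourier inversion, $f_1(p)=\langle\ell^{-d/2}\hat f_1,\Phi_\ell(p)\rangle$.

*The vector $\theta$.* Let $\theta$ equal $\ell^{-d/2}\hat f_1$ in block $\mathcal H_\ell$, and zero in the other blocks. In coordinate $e$, let it equal $\Delta_ef_2$ if $\ell(e)\le\ell$, and $\Delta_ef_1+\Delta_ef_2$ otherwise. Then $\langle\theta,v_e\rangle=\Delta_ef$ for every $e$.

By (G2), the endpoints of the edges with $\ell(e)>\ell$ lie in distinct cells of side $\ell$. So (7) and (8) give $\|\theta\|^2=O(E)$.

Apply Lemma 1 to the kernel $V_D(\|x\|)$, which is in $\mathcal P$, with $\Sigma=(0,\infty)$ and error $\varepsilon/\max(1,A)$. Use $(\gamma,\mu)=(\frac1{2d},0)$ for (a) and $(0,\frac12)$ for (b). This yields one $Q$ that serves every wave with $\lambda>0$, and the constant wave $\lambda=0$ has no error. Integrating over $\lambda$, by (3) in dimension $D$, proves the theorem. □

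One standard kernel attains the worst case exactly.

**Corollary 1** *In $\mathbb R^3$, a subset that serves the sinc kernel at all bandwidths simultaneously has optimal worst-case size $\varepsilon^{-6/5}$, up to logarithmic factors.*

PROOF. The sinc profile is $V_3(t)=\sin(2\pi t)/(2\pi t)$. By (3), such a subset serves all of $\mathcal P$. Apply Theorems 5(a) and 6(a). □

At a single bandwidth, near-linear size suffices for this kernel [11].

## 7. CONCLUSION

From dimension two onward, postponing the choice of kernel can cost a polynomial factor in summary size. Table 1 gives the exact exponents for three classes. For positive definite kernels, an unknown bandwidth is already as costly as an unknown kernel. The cost falls to at most a logarithmic factor when the kernels are positive definite in one more dimension than the data.

Three questions remain. We have not closed the logarithmic gaps. For planar kernels that are both monotone and positive definite, we only place the randomized exponent in $[1,8/7]$. Finally, we do not know whether the sizes in Theorems 4 and 6 can be reached as quickly as the algorithms of [17] run.

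## 8. REFERENCES

[1] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 15(21), 2019.

[2] J. Beck. Irregularities of distribution I. *Acta Mathematica*, 159, 1987.

[3] R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.

[4] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

[5] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 119, 2024.

[6] S. Joshi, R. V. Kommaraju, J. M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In *SoCG*, 2011.

[7] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.

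[8] H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[9] J. M. Phillips. ε-samples for kernels. In *SODA*, 2013.

[10] J. M. Phillips and W. M. Tai. Improved coresets for kernel density estimates. In *SODA*, 2018.

[11] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[13] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

[14] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.

[15] W. M. Tai. Optimal coreset for Gaussian kernel density estimation. In *SoCG*, 2022.

[16] Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting. In *SODA*, 2013.

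[17] Y. Zheng, J. Jestes, J. M. Phillips, and F. Li. Quality and efficiency in kernel density estimates for large data. In *SIGMOD*, 2013.

## 9. APPENDIX

PROOF OF LEMMA 1. We first reduce to polynomially many queries on a given set of $n$ points. In (3), replace $V(t)$ by $V(\min(t,n^2))$. By (1), this changes $\kappa$ by $O(1/n)$ and leaves a continuous function of total variation $O(n^2)$. So $O(n^3)$ radii $r_i$ divide $[0,\infty)$ into intervals, on each of which $\kappa$ varies by $O(1/n)$.

The intervals that contain the numbers $\|x-p\|/\sigma$ are determined by the signs of $\|x-p\|^2-r_i^2\sigma^2$. These are $O(n^4)$ affine functions of $(x,\|x\|^2,\sigma^2)\in\mathbb R^{d+2}$, so they have $n^{O(1)}$ sign patterns. For each pattern that occurs with $\sigma\in\Sigma$, choose one such query as its representative. For any signs $s_e$, passing from a query to its representative changes $\sum_es_e\Delta_ef$ by $O(1)$.

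Draw the signs by (F1), after scaling the vectors by a constant. A Chernoff bound and a union bound over the representatives show that, with probability at least $1-1/n$, every query has
$$\Big|\sum_es_e\Delta_ef\Big|=O(n^\gamma\log^{\mu+1/2}n).$$
From $e=(p,p')$ keep $p$ if $s_e=1$, and $p'$ otherwise. The estimate changes by exactly $\frac1n\sum_es_e\Delta_ef$.

Repeat until at most $k$ points remain. When the current size $n$ is odd, first discard one point, at a cost of $O(1/n)$. The sizes fall geometrically, so the total error is $O(k^{\gamma-1}\log^{\mu+1/2}k)$ and the failure probability is $O(1/k)$. The stated size, with a large enough constant, makes these at most $\varepsilon$ and $1/3$. □

CONSTRUCTION OF $\phi$. Let $u\ge0$ be smooth, radial and nonincreasing, and positive exactly on the open ball of radius $\frac12$. Then $u*u$ is smooth, positive definite, and positive exactly on the open unit ball. It is radially nonincreasing, because it is a mixture of volumes of intersections of two balls. Put
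$$\phi(x)=e^{-\|x\|^2}\,\frac{(u*u)(x)}{(u*u)(0)}.$$
This is positive definite. Its radial derivative at radius $r$ is at most $-2r\phi$, which is at most $-c$ on $[\frac14,\frac34]$. □

PROOF OF LEMMA 4. Let $g=\sum_js_jg_j$. The $g_j$ have disjoint supports, at radii in $[\frac14,\frac34]$, so the derivatives of $g$ of order $k$ are $O(M^k)$. For small $a$, the slope of $ag/M$ is dominated by that of $\phi$. Hence $R_s\in\mathcal L$.

For $d=2$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int|\hat g|\le CM\Big(\int(1+\|\xi\|^2/M^2)^2|\hat g|^2\Big)^{1/2}=O(M).$$
Hence $R_s\in\mathcal W$.

Finally, let $\xi\in S_0$ and $\rho=\|\xi\|$. Integrate in polar coordinates, using (2) and the evenness of $\psi$. For a constant $c'_d>0$,
$$\hat g_j(\xi)=c'_d\,\rho^{-(d-1)/2}M^{-1}\Big(\hat\psi(\rho/M)\cos(2\pi\rho j/M-\vartheta)+O(1/M)\Big).$$
Here $\hat\psi(\rho/M)\ge\cos(\pi/4)\int\psi$. The angles for consecutive $j$ differ by an amount in $[\pi/4,\pi/2]$, so two consecutive squared cosines sum to at least $1-\cos(\pi/4)$. Summing over the $\Theta(M)$ values of $j$ gives
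$$\sum_j\hat g_j(\xi)^2\ge cM^{-(d-1)}\cdot M^{-2}\cdot M=c/N.\qquad\square$$
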